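# Finding one approximate reduct for the predictive quality measure is FP^NP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wróblewski builds classifier ensembles from approximate reducts, which are sets of attributes that are better than all their proper subsets and no worse than their supersets. The cost of obtaining a single such set is determined for his predictive quality measure and every fixed rational filtering threshold α ∈ [0, 1]. The problem is proved to be FP^NP-complete. It is also shown that there exist tables with m attributes and polynomially many objects on which the output of his heuristic is, with probability at least 1 − 1/m, at least 2^m/m^13 improving moves away from the only approximate reduct. A move may add any set of attributes or delete any set of attributes, and the bound is optimal up to a polynomial factor. Both results use many-valued attributes and exact comparison of qualities. For α > 0 they need only ⌊1/α⌋ + 1 decision values.

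**Keywords:** Rough sets, approximate reduct, local search, computational complexity.

## 1. Introduction

A classical reduct of a decision table can be found in polynomial time by deleting superfluous attributes. NP-hardness appears when a shortest reduct is required [11]. Hardness is also known for shortest approximate reducts of several kinds [12], [13], for simplest ensembles of bireducts [14], and for global maximization of a dependency score corrected for overfitting [9]. All these results concern a *best* set or ensemble.

Wróblewski [15] defines an approximate reduct as a *local* maximum of a quality measure. His system has two stages. A fast heuristic generates candidates for approximate reducts with respect to the predictive quality measure, and then a team of the corresponding classifiers is selected. He proves that optimal selection is NP-hard for α > 0. He also notes that the heuristic may miss an approximate reduct. We ask how far the first stage can be repaired.

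The main results are Theorem 4.1 (finding any one approximate reduct is FP^NP-complete) and Theorem 5.1 (repairing the output of the heuristic by improving moves can take nearly as many steps as exhaustive search). Neither relies on an unproved hypothesis. Unless P^NP = P^NP[log], the first implies that generating one agent is strictly harder, under reductions with one call, than finding a shortest classical reduct or a most accurate team from a given list. We know of no earlier classification of this search problem.

Results of these types are familiar for problems with weights written in binary [8], [10]. A decision table has no such weights, and a measure such as training accuracy allows at most |U| successive improvements. We show in Section 3 that the predictive measure nevertheless simulates binary weights with polynomially many objects. The simulating numbers come from a pigeonhole argument, and we do not know how to compute them efficiently. The reduction in Section 4 avoids this difficulty by making the approximate reduct itself supply them.

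## 2. Approximate reducts

Let 𝔸 = (U, A, d) be a decision table with u = |U| ≥ 2 objects, m = |A| attributes and ν decision classes. A rational α ∈ [0, 1] is fixed throughout.

A set R ⊆ A partitions U into indiscernibility classes. For a class X, let n(X) be the number of its objects that have its most frequent decision. If n(X) ≥ α|X|, then X yields a rule predicting that decision, with ties broken in a fixed way. Otherwise X is filtered out and its objects are left unclassified. Let P_i and N_i be the numbers of objects of the i-th decision class that are classified properly and wrongly.

**Definition 2.1** ([15]). The **predictive quality** of R is

$$Q(R)=\Big(\prod_{i=1}^{\nu}\frac{P_i}{P_i+N_i}\Big)^{1/\nu}\Big(1-\prod_{X}\Big(1-\frac{n(X)-1}{u-1}\Big)\Big),\tag{1}$$

where X runs over the classes that yield rules.

We call P_i/(P_i + N_i) the *recall* of decision i. A quotient 0/0 may be read as 0 or as 1; nothing below depends on the choice.

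**Definition 2.2** ([15]). A set R ⊆ A is an **approximate reduct** if Q(R′) < Q(R) for all R′ ⊊ R, and Q(R″) ≤ Q(R) for all R″ ⊋ R.

A smallest set among those maximizing Q is an approximate reduct, so one always exists.

The *heuristic* of [15] draws a uniformly random permutation of A. It adds attributes in this order until the quality drops or no attribute is left. It then repeatedly deletes the attribute whose removal raises Q most, as long as there is one.

FP^NP is the class of functions computable in polynomial time with an NP oracle. P^NP is the corresponding class of languages, and P^NP[log] is its subclass with logarithmically many queries. A *reduction* between search problems makes one call: it computes an instance of the second problem and recovers an answer from any solution of that instance, both in polynomial time. A search problem is *FP^NP-complete* if some function in FP^NP solves it and every function in FP^NP reduces to it.

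## 3. Decision tables with prescribed quality

For 1 ≤ j < u put

$$\lambda(j)=\ln\frac{u-1}{u-j}.$$

This function is increasing and λ(1) = 0. When all n(X) < u, the second factor of (1) equals 1 − exp(−Λ(R)), where Λ(R) = Σ_X λ(n(X)).

**Definition 3.1.** A **code** is a finitely supported integer vector e = (e_1, e_2, …). Its **length** is ‖e‖ = Σ j|e_j|. If ‖e‖ < u, its **value** is ⟨e⟩ = Σ e_j λ(j).

For a nonempty F ⊆ A, the *test* χ_F(R) equals 1 if R ∩ F ≠ ∅ and 0 otherwise. Suppose that an integer-valued function f(R) depends on only κ attributes. Then f is a constant plus a combination of fewer than 2^κ tests, with integer coefficients of absolute value at most 2^κ max|f|. To see this, expand f as a multilinear polynomial in the indicators of the events a ∉ R.

Let r = ⌊1/α⌋ + 1 if α > 0, and r = 2 if α = 0.

**Lemma 3.1.** *Let tests χ_F and codes e^F of total length at most S be given, where S ≥ 1. Let t ≥ 8rS be even and u = t² + 1. Put*

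$$V(R)=\sum_F\langle e^F\rangle\,\chi_F(R).$$

*In time polynomial in t and m one can construct a table with attribute set A and u objects such that:*

a) *Q(∅) = 0, and Q(R) > 0 for R ≠ ∅;*

b) *on nonempty sets, Q(R) is a strictly increasing function of V(R).*

*If α > 0, the table has r decision values.*

**Proof:**
The table is a union of *parts*. A part π has a set F ⊆ A and is divided into *groups*. An object in group γ of π has value (π, γ) on the attributes in F and value (π, 0) on the others. Every nonempty R therefore discerns different parts. A part is one indiscernibility class if R ∩ F = ∅, and it splits into its groups otherwise.

For each decision 0, …, r − 1, include a part consisting of two identical objects with that decision. For each F and j, include |e^F_j| copies of one of the following gadgets, chosen by the sign of e^F_j and by α.

*Negative sign.* Take j objects with decision 0, each in its own group. Splitting this part changes Λ by −λ(j).

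*Positive sign, α > 0.* Take j objects with each of the r decisions. Those with decision 0 form one group, and every other object is a group by itself. The unsplit part is filtered out, because 1/r < α. Splitting it changes Λ by +λ(j).

*Positive sign, α = 0.* Take two new decisions p and q, used only in this copy. The gadget has a reserve part of 3(t + 1) identical objects with decision p, and a main part with the groups shown in Table 1.

| Group | Objects with decision p | Objects with decision q |
|---|---|---|
| first | t + 1 | t/2 |
| second | 0 | t + 1 |
| third | 0 | j |
| singletons, in total | 0 | t/2 − 1 − j |
| whole part | t + 1 | 2t |

Table 1. The main part of the positive gadget for α = 0.

The unsplit main part predicts q and contributes λ(2t) to Λ. The recalls of p and q are then 3/4 and 1. The split main part contributes 2λ(t + 1) + λ(j), and the recalls are 1 and 3/4. Since u = t² + 1,

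$$\lambda(2t)=\ln\frac{t^2}{(t-1)^2}=2\lambda(t+1).$$

So splitting changes Λ by exactly +λ(j) and preserves the product of the recalls.

We have used at most rS + 2r objects if α > 0, and at most (6t + 4)S + 4 if α = 0. Both numbers are less than u. Complete the table with one part of identical objects with decision 0.

For nonempty R, the decisions 0, …, r − 1 all have recall 1. Hence the first factor of (1) is a positive constant. Moreover, Λ(R) − V(R) is constant and Λ(R) ≥ λ(2) > 0. This proves b) and the positivity in a).

For R = ∅ there is only one class. If it is filtered out, the second factor of (1) is zero. Otherwise some recall is zero. □

Next we show that short codes have values at many consecutive scales. The proof combines two classical tools: the pigeonhole solution of the Prouhet–Tarry–Escott problem (see [3]), and the comparison of a polynomial with its values on a grid (see [5]). Prouhet–Tarry–Escott solutions have been used before to produce nearly equal products of small integers [4].

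**Lemma 3.2.** *Let k ≥ 4 be an integer, L = 32k^24 and u ≥ 2L. There is η > 0 such that, for every real y ∈ [η, 2^k η], some code of length at most L has its value in [y/4, y].*

**Proof:**
Put K = k⁴. For I ⊆ {1, …, K}, consider the vector of the sums Σ_{i∈I} i^j for j = 0, …, k − 1. There are at most (K + 1)^{k(k+1)/2} < 2^K such vectors. So two different sets I and J have the same vector, and in particular |I| = |J|. Let

$$p_I(x)=\prod_{i\in I}\Big(1-\frac{ix}{u}\Big),\qquad \Delta=p_I-p_J .$$

The polynomial Δ is nonzero and has degree at most K. By Newton's identities, Δ(x) = x^k G(x) for a polynomial G.

Put d₀ = 4K² and D = 2d₀², so that K²D = L. For an integer 1 ≤ x ≤ D we have

$$\ln p_I(x)-\ln p_J(x)=\sum_{i\in J}\lambda(ix)-\sum_{i\in I}\lambda(ix).$$

The absolute value w(x) of this number is the value of a code of length at most K²x ≤ L. Both p_I(x) and p_J(x) lie in [1 − L/u, 1] ⊆ [1/2, 1]. Therefore

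$$|\Delta(x)|\le w(x)\le 2|\Delta(x)|.\tag{2}$$

Markov's inequality (see [2]) states that a real polynomial g of degree at most K satisfies max|g′| ≤ (2K²/a) max|g| on [0, a]. Take a = Nh, where N ≥ 4K² is an integer and h > 0. Then max|g′| ≤ max|g|/(2h), and every point of the interval is within h of one of h, 2h, …, (N − 1)h. Hence

$$\max_{[0,Nh]}|g|\le 2\max_{1\le i\le N-1}|g(ih)|.\tag{3}$$

Let M(x) = max{|Δ(1)|, …, |Δ(x)|}. We have M(d₀) > 0 because d₀ > K. Applying (3) to Δ with h = 1 gives

$$M(x+1)\le 2M(x)\quad\text{for } x\ge d_0.\tag{4}$$

Now apply (3) to G with N = d₀ and h = 2d₀. It gives an integer in [2d₀, D] at which |G| is at least half of its maximum on [0, D]. Consequently

$$M(D)\ge \tfrac12(2d_0)^k\max_{[0,D]}|G|\ge 2^{k-1}M(d_0).\tag{5}$$

Set η = 2M(d₀). Given y ∈ [η, 2^k η], take the largest integer x ∈ [d₀, D] with M(x) ≤ y/2. Then M(x) ≥ y/4, by (4) if x < D and by (5) if x = D. Choose i ≤ x with |Δ(i)| = M(x). By (2), w(i) ∈ [y/4, y]. □

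**Theorem 3.1.** *Let V(R) be a constant plus a combination of at most s tests, with integer coefficients of absolute value less than 2^b, where s, b ≥ 1. There is a table with attribute set A, and with a number of objects polynomial in s and b, such that for all nonempty R and R′*

$$Q(R)>Q(\emptyset)=0,\qquad V(R)<V(R')\ \Rightarrow\ Q(R)<Q(R').$$

*It can be computed in polynomial time from V and an advice string of polynomial length that depends only on s and b. If α > 0, it has r decision values.*

**Proof:**
Take the least k ≥ 4 with 2^k ≥ sb2^b. Put L = 32k^24, S = 3kLsb, t = 8rS and u = t² + 1. Let η be given by Lemma 3.2.

Every y ∈ [0, 2^k η] differs by less than η from the value of a code of length at most 3kL. Indeed, while the remainder is at least η, Lemma 3.2 lets us subtract between a quarter of it and all of it. Since (3/4)^{3k} < 2^{−k}, at most 3k steps are needed.

The advice consists of such codes for the numbers 2^i sbη, where 0 ≤ i < b. Let c_F be a coefficient of V. Add the codes selected by the binary digits of |c_F| and apply the sign of c_F. This gives a code e^F with

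$$|\langle e^F\rangle-sb\eta\,c_F|<b\eta .$$

These codes have total length at most S. Put Ṽ = Σ⟨e^F⟩χ_F. Then Ṽ(R′) − Ṽ(R) differs from sbη(V(R′) − V(R)) by less than sbη. It is therefore positive whenever the integer V(R′) − V(R) is positive. Apply Lemma 3.1 to Ṽ. □

## 4. Finding one approximate reduct

The following reduction is deterministic and uses no advice.

**Theorem 4.1.** *For every fixed rational α ∈ [0, 1], finding an approximate reduct with respect to the predictive quality measure is FP^NP-complete. For α > 0 this holds for tables with ⌊1/α⌋ + 1 decision values.*

**Proof:**
The number Q(R)^ν is a rational of polynomial bit length, computable in polynomial time. Binary search with an NP oracle isolates its maximum, and further queries give a smallest set attaining it. This set is an approximate reduct.

For hardness we use Krentel's theorem [8]: computing the lexicographically largest satisfying assignment of a formula φ(x_1, …, x_n), or the zero assignment if there is none, is FP^NP-complete. We regard x_n as the most significant variable. We may assume that the zero assignment satisfies φ, since allowing it does not change the answer. Denote the answer by x\*.

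*Certificates.* Put k = 3n + 4 and L = 32k^24. The number u = t² + 1 ≥ 2L will be fixed later. A *certificate* consists of a satisfying assignment x and codes e¹, …, eⁿ of length at most L such that

$$0<\langle e^1\rangle,\qquad 2\langle e^i\rangle\le\langle e^{i+1}\rangle\quad(1\le i<n).\tag{6}$$

Its *score* is Σ x_i⟨e^i⟩.

Certificates exist, because Lemma 3.2 with y = 8^i η gives codes satisfying (6). For any fixed codes satisfying (6), the score is strictly increasing in the lexicographic order of x. Hence every certificate of maximum score has x = x\*, whichever codes it contains.

The number exp⟨e⟩ = Π((u − 1)/(u − j))^{e_j} is a rational with O(L log u) bits. Thus (6) can be checked exactly. We can construct a circuit of fan-in two, of size polynomial in |φ| and log u, that accepts precisely the certificates.

For each j ≤ L, give this circuit nL additional "positive" output wires and nL "negative" ones. On a certificate, the number of true positive wires minus the number of true negative wires is to equal the j-th coordinate of Σ x_i e^i.

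Let z be any assignment of bits to all inputs and gates. Let γ(z) count the incorrectly evaluated gates, plus one if the accepting output is false. Let f(z) be the sum over j of λ(j) times the difference of the two wire counts for j. If γ(z) = 0, then z describes a certificate of score f(z). For every z,

$$|f(z)|\le\Phi:=nL^2\lambda(L).$$

*The table.* The attributes are a₀ and two disjoint *registers*. Register i has one switch attribute and one attribute for each bit of z. Through its indicator vector, a set R determines switch bits s₁, s₂ and assignments z₁, z₂. Write |z| for the number of ones in z, and put

$$\mathrm{pen}(R)=[a_0\notin R]+\sum_{i=1}^2\big(s_i\,\gamma(z_i)+(1-s_i)|z_i|\big),$$

$$V(R)=-5\Phi\cdot\mathrm{pen}(R)+s_1(2-s_2)f(z_1)+s_2(2-s_1)f(z_2).\tag{7}$$

Expand γ, |z_i| and f into their summands. Each term of (7) is then the value of a code times a bounded integer function of at most four attributes. So, up to an additive constant, V has the form required by Lemma 3.1, with total length S polynomial in |φ| and log u.

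This bound grows only polylogarithmically with t. Trying t = 2, 4, 8, …, we therefore reach a value polynomial in |φ| with t ≥ 8rS and t² + 1 ≥ 2L. Build the table of Lemma 3.1 for this t.

*Decoding.* Let R be an approximate reduct of this table. By Lemma 3.1, R is nonempty, and comparisons of Q on nonempty sets, including ties, are comparisons of V.

The last two terms of (7) have a sum in [−2Φ, 2Φ]. Lowering the penalty therefore always raises V. It follows that a₀ ∈ R, since otherwise adding a₀ gives a better superset. Also, neither register has a positive penalty, since emptying such a register gives a better nonempty proper subset. So each register is either empty, or switched on and describes a certificate. There are three cases.

1. Both registers are on. Then V(R) = f(z₁) + f(z₂). Emptying a register of smaller or equal score gives a proper subset of value 2 max(f(z₁), f(z₂)) ≥ V(R). This contradicts Definition 2.2.
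2. Exactly one register is on, and it holds z. Then V(R) = 2f(z). If a certificate z′ had a larger score, writing it in the other register would give a superset of value f(z) + f(z′) > V(R). So z has maximum score and contains x\*.
3. Both registers are empty. Then V(R) = 0. No certificate has a positive score, because it would give a better superset. So x\* is the zero assignment.

In both possible cases, x\* is read from R in polynomial time. □

In particular, producing any nonempty team of approximate reducts for this measure is FP^NP-hard, whatever the voting method and the team quality function. This includes α = 0, which Theorem 3.1 of [15] does not cover.

Call an optimization problem *polynomially bounded* if its feasible solutions have polynomial size and are recognizable in polynomial time, and its objective is a polynomial-time integer function of polynomial magnitude. Finding a shortest classical reduct is an example. So is choosing a smallest most accurate team from an explicit list of agents, for any polynomial-time voting method.

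**Corollary 4.1.** *Every polynomially bounded optimization problem reduces to finding one approximate reduct for the predictive measure. If there is a reduction in the opposite direction for any such problem, then P^NP = P^NP[log].*

**Proof:**
An optimal solution of such a problem can be found in FP^NP, which gives the first claim.

Suppose that the opposite reduction exists. By Theorem 4.1, membership in any language of P^NP can then be decoded from any optimal solution of one instance of the bounded problem. Find the optimal value with logarithmically many NP queries. Then ask whether some solution of that value decodes to "yes". □

## 5. Limits of local improvement

A *move* replaces a set by any proper subset or proper superset of at least the same quality. A set that is not an approximate reduct admits a move that raises Q, or one that keeps Q and shrinks the set. Such moves never revisit a set, so fewer than 2^m moves always suffice to reach an approximate reduct. This trivial bound is nearly optimal.

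**Theorem 5.1.** *For every fixed rational α ∈ [0, 1] and every sufficiently large m, there are a table with m attributes and m^{O(1)} objects and a set R₀ such that, for the predictive measure:*

a) *the table has exactly one approximate reduct;*

b) *every sequence of moves from R₀ to this reduct has at least 2^m/m^13 moves;*

c) *the heuristic returns R₀ with probability at least 1 − 1/m.*

*If α > 0, the table has ⌊1/α⌋ + 1 decision values.*

**Proof:**
We construct a path without shortcuts, in the spirit of the long path problems of [6]. Unwanted inclusions are excluded by recording the number of ones, as in Berger codes [1].

*The path.* Let h = ⌈3 log₂ m⌉ and n = m − 4h − 1. The attributes form a *counter* Y of n binary positions and a set T of size 4h + 1. The set T consists of an attribute a\* and two registers, called even and odd, each made of h pairs of attributes. An h-bit word is written in a register by choosing one attribute from each pair. We call R ∩ T the *tag* of R.

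For 1 ≤ z ≤ 2^n − 2, let Y(z) ⊆ Y be the set of positions of the ones of z. The *tail* of z is the shortest block of its lowest bits that contains both digits. It has the form 01…1 or 10…0. The *type* of z is the pair formed by its tail and |Y(z)|. There are fewer than 2m² ≤ 2^h types, and we give them distinct h-bit names.

Two facts about consecutive numbers z and z + 1 in this range will be used.

- They differ only in positions that belong to both tails.
- Their tails have equal length if and only if z is odd.

Indeed, for odd z the tail 01…1 becomes 10…0. For even z only the lowest bit changes, and exactly one of the two tails has length 2.

Let B_z consist of Y(z), the name of the type of z written in the register of the parity of z, and a\*. As the only exception, omit a\* from B₁. Note that no other number has the type of 1. Define

$$R_0=A\setminus\{a^*\},\qquad R_{2z-1}=B_z,\qquad R_{2z}=B_z\cup B_{z+1}.$$

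The sequence ends with R_ℓ = B_{2^n−2}. For large m,

$$\ell=2^{n+1}-5\ge 2^n\ge \frac{2^m}{32m^{12}}\ge \frac{2^m}{m^{13}}.$$

*Only consecutive members are comparable.* Consecutive members are clearly comparable. If B_x ⊆ B_z, then x and z have the same parity and type. Since Y(x) ⊆ Y(z) and these sets have equal size, x = z.

Suppose that B_x ⊆ B_z ∪ B_{z+1}, and let z′ ∈ {z, z + 1} have the parity of x. Then x and z′ have the same type, so they agree on the tail of z′. Outside this tail, z and z + 1 agree. Hence Y(x) ⊆ Y(z′), and equality of sizes gives x = z′.

It follows that R_{2x} ⊆ R_{2z} only if x = z. For x ≥ 1, the set R_{2x} uses both registers, so it lies in no B_z. Finally, R₀ is larger than all later members and contains only R₁ among them, because the others contain a\*.

*The function V.* Call a tag *active* if it is the tag of some R_i with i ≥ 1. For each active tag τ, fix one such R_i and write it as τ ∪ y₀ with y₀ ⊆ Y. Let p be the length of the tail named in τ, or of the longer tail if two are named. Let val(y) be the number represented by y ⊆ Y.

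The members of the path with tag τ are exactly the sets τ ∪ y such that |y| = |y₀| and y agrees with y₀ on the lowest p positions. To see this, write R_i as B_{z₀} or B_{z₀} ∪ B_{z₀+1}. The tag determines which form applies. It also determines the parity of z₀, by the second fact above in the case of a union. A number z therefore gives the same tag if and only if z ≡ z₀ (mod 2^p) and |Y(z)| = |Y(z₀)|. By the first fact, the higher bits of y are those of z. This proves the description, and shows that τ ∪ y has index i + 2(val(y) − val(y₀)) in the path.

For active τ, let err(y) count the lowest p positions on which y and y₀ differ, and set

$$V(\tau\cup y)=1+i+2\big(\mathrm{val}(y)-\mathrm{val}(y_0)\big)-2^{n+2}\Big((|y|-|y_0|)^2+\mathrm{err}(y)\Big).$$

For inactive τ, put δ = n − |y| and set

$$V(\tau\cup y)=\begin{cases}-2\delta&\text{if }\tau=T,\\ 1-4\delta&\text{if }\tau=T\setminus\{a^*\},\\ -4\delta-|T\setminus\tau|&\text{otherwise.}\end{cases}\tag{8}$$

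Then V(R_i) = i + 1 for 0 ≤ i ≤ ℓ, V(A) = 0, and V is negative on every other set.

For each tag, V is a polynomial of degree at most 2 in the counter bits. So V is a sum of O(m²) integer functions of magnitude 2^{O(m)}, each depending on T and at most two other attributes. Since |T| = O(log m), it is a constant plus a combination of m^{O(1)} tests with coefficients of O(m) bits. Take the table given by Theorem 3.1.

*Claims a) and b).* The set R_ℓ is the unique maximum of Q, so it is an approximate reduct. Each earlier R_i is beaten by the comparable set R_{i+1}. The set A is beaten by its subset R₀, and every remaining set is beaten by its superset A. This proves a).

For i < ℓ, the only sets other than R_i with quality at least Q(R_i) are the later members of the path. So the only move from R_i leads to R_{i+1}. This proves b).

*Claim c).* There are at most 2m² + 4m⁴ ≤ 6m⁴ active tags. Each has between h and 2h + 1 elements. A given one is thus an initial segment of a random ordering of T with probability at most

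$$\binom{4h+1}{h}^{-1}\le 4^{-h}\le m^{-6}.$$

Hence, with probability at least 1 − 1/m, no initial segment of the random permutation of A has an active tag.

Assume this event. By (8), adding one attribute strictly raises V whenever the old and new tags are inactive, except for the step from R₀ to A. The step from ∅ raises Q as well. So the first phase of the heuristic ends at R₀ or at A.

Every R_i with i ≥ 1 misses at least 2h > 2 attributes. Thus the only improving single deletion from A is that of a\*, and no single deletion improves R₀. The heuristic returns R₀. □

One might settle for a set that cannot be improved by adding or deleting a single attribute. This weaker problem belongs to the class PLS of polynomial local search problems [7]. It is complete for that class under reductions with polynomial advice.

**Theorem 5.2.** *Fix a rational α ∈ [0, 1]. Suppose that a polynomial-time algorithm finds, in every table, a set whose predictive quality cannot be raised by adding or deleting one attribute. Then every problem in PLS can be solved by circuits of polynomial size.*

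**Proof:**
Given a graph with positive integer edge weights written in binary, it is PLS-complete to find a cut that cannot be improved by moving one vertex [10]. Let A be the vertex set and V(R) the weight of the cut (R, A∖R). An edge {a, a′} contributes its weight times 2χ_{\{a,a′\}} − χ_{\{a\}} − χ_{\{a′\}}. Apply Theorem 3.1, with s and b depending only on the input length.

A set R returned by the algorithm is nonempty, since Q(∅) is smaller than every other value. No nonempty neighbour of R has a larger V, because it would have a larger Q. Also V(∅) = 0 ≤ V(R). So R defines a locally optimal cut. □

## 6. Conclusions

For the predictive quality measure, one approximate reduct is as hard to find as a globally best set of attributes. Reaching one by improving moves from the output of the heuristic can take 2^m steps, up to a polynomial factor.

The results concern Definition 2.2 as it stands, with exact comparison of qualities. If only gains of at least ε are accepted, every improving sequence has at most 1/ε moves, but it need not end at an approximate reduct. Our tables have many-valued attributes, and for α = 0 their number of decision values grows with their size. The degrees of the polynomial bounds were not optimized. Theorem 5.1 is an existence result, and we leave open whether the advice in Theorems 3.1 and 5.2 can be removed.
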